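# On the Undecidability of Stability for Port-Hamiltonian Wave Systems on a Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the stability of linear port-Hamiltonian systems in the variational framework can be decided from their matrices when the spatial domain is two-dimensional. We show that it cannot, even for constant rational matrices on a fixed triangle, the number of fields being arbitrary. For scalar wave equations that are coupled and damped only along the boundary, asymptotic stability is undecidable, and in fact $\Pi^0_2$-complete. Moreover, no computable rate bounds the decay of classical solutions for all stable systems of this kind. When lower-order terms and in-domain damping are admitted, exponential stability is undecidable too. If pointwise ellipticity is weakened to a Korn inequality, so is the equivalence of the energy norm and the state-space norm. The proofs let a reversible counter machine act on the Fourier modes of a finite network of membranes.

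## 1. INTRODUCTION

Much of the appeal of infinite-dimensional port-Hamiltonian systems (van der Schaft and Maschke, 2002) is that analytic questions become questions about matrices. On an interval, matrix conditions characterize the generation of a contraction semigroup and give sufficient conditions for exponential stability, see Jacob and Zwart (2012). Asymptotic stability is characterized in Waurick and Zwart (2022). For the variational framework, whose states are displacements and momenta, Leitner, Ecker and Schöberl (2026) obtain verifiable conditions for norm equivalence and generation from the Peetre–Tartar and Lax–Milgram lemmas. They propose two-dimensional domains as a next step.

In several space dimensions, generation is well understood, see Kurula and Zwart (2015) and Skrepek (2019). A single boundary-damped wave equation is asymptotically stable under mild assumptions (Jacob and Skrepek, 2021), and in the smooth case its classical solutions decay at least logarithmically (Lebeau and Robbiano, 1997). It is natural to look for a criterion that covers systems, at least for constant coefficients on a simple domain.

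We prove that no such criterion can be both complete and verifiable. The domain is the unit triangle, the Hamiltonian is of first order, and the boundary conditions are local. All matrices are constant and rational, and their size is part of the input. There are three results.

1. Under the planar version of the assumptions of Leitner et al. (2026), asymptotic stability is exactly as hard as deciding whether a program halts on every input. This already holds for scalar wave equations that are coupled and damped only on the boundary. In that subclass, classical solutions of a stable system can violate any prescribed computable decay rate (Theorem 9).
2. Under the same assumptions, with lower-order terms and in-domain damping, no algorithm separates exponentially stable systems from systems with a nonzero $2\pi$-periodic solution (Theorem 10(ii)).
3. Plane elasticity and Mindlin plates satisfy a Korn inequality in place of pointwise ellipticity. For general systems with such an inequality, the kernel condition of the Peetre–Tartar lemma is undecidable, and so is boundedness of the semigroup (Theorem 10(i)).

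Undecidability of stability is known for switched linear systems, see Blondel and Tsitsiklis (2000) and Shevchenko et al. (2026). Earlier negative results for linear PDEs use general computable functions as data (Pour-El and Richards, 1981) or concern formal power series in many variables (Denef and Lipshitz, 1984). Related results treat spectral gaps of infinite spin lattices (Cubitt et al., 2015) and billiard trajectories (Miranda and Ramos, 2025). We know of no earlier result of this kind for dissipative second-order wave systems with constant coefficients in the plane.

Several ingredients are borrowed. Storing counters in prime exponents goes back to Minsky (1967) and Conway (1972), and Kurtz and Simon (2007) proved $\Pi^0_2$-completeness for the resulting Collatz-type maps. Self-adjoint operators that split along the runs of a reversible computer appear in Feynman (1986) and Lloyd (1993). Laplacians on glued strips are studied in Bendikov et al. (2011). The new step is to realize such a splitting exactly, with unbounded memory, by finitely many constant boundary relations on a compact domain. Together with a Cauchy–Riemann operator, it also lets us store an infinite computation in one eigenfunction of known frequency.

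Section 2 collects the tools. Section 3 introduces the system class and associates a network of membranes with a machine. Section 4 contains the main theorems, and Section 5 works out the smallest instance of the construction.

## 2. THEORETICAL BACKGROUND

### 2.1 Notation

Let $\Omega=\{\xi_1>0,\ \xi_2>0,\ \xi_1+\xi_2<1\}$, with edges $\Gamma_1\subset\{\xi_2=0\}$, $\Gamma_2\subset\{\xi_1=0\}$ and hypotenuse $\Gamma_3$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $\mathfrak a(q)=\mathfrak a(q,q)$ for symmetric forms. A complex field always stands for a pair of real fields, and $0\in\mathbb N$. A semigroup is asymptotically stable if every orbit tends to zero, and exponentially stable if its operator norm decays exponentially.

### 2.2 Computability Preliminaries

A *counter machine* has a finite set $J$ of labels, an initial label $j_0$, counters $c_1,\dots,c_k\in\mathbb N$, and finitely many instructions of the forms

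$$j\xrightarrow{c_i+}j',\qquad j\xrightarrow{c_i-}j',\qquad j\xrightarrow{c_i=0}j',\qquad j\xrightarrow{c_i>0}j'.$$

The first raises $c_i$ by one. The second lowers it by one and applies only if $c_i>0$. The last two are tests, which apply only if their condition holds and change no counter.

Two instructions may leave the same label only if they are the opposite tests of one counter. Each configuration $(j,c_1,\dots,c_k)$ therefore has at most one successor. The machine is *reversible* if the same restriction holds for instructions entering a label, so that each configuration also has at most one predecessor. It *halts on the input* $a$ if the run from $(j_0,a,0,\dots,0)$ is finite, and it is *total* if it halts on every input.

**Theorem 1** (Minsky, 1967; Soare, 1987). Counter machines effectively simulate Turing machines. Consequently, halting on the input $0$ is undecidable and totality is $\Pi_2^0$-complete. In particular, neither the total nor the non-total machines can be enumerated by an algorithm.

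**Lemma 2** (after Morita, 1996). From a counter machine one can compute a reversible one with two more counters that halts on the same inputs, takes at least as many steps, and has no instruction entering its initial label.

The short construction is recalled in Appendix A.

### 2.3 Functional Analytic Preliminaries

**Theorem 3** (Peetre–Tartar; Ern and Guermond, 2021, Lemma A.20). Let the Hilbert space $\mathcal Q$ be compactly embedded in $L^2$. Let $\mathfrak a\ge0$ be a bounded symmetric form with $\|q\|_{\mathcal Q}^2\le\gamma(\mathfrak a(q)+\|q\|^2)$ for some $\gamma$. If $\mathfrak a(q)=0$ only for $q=0$, then $\mathfrak a^{1/2}$ is an equivalent norm on $\mathcal Q$.

**Theorem 4** (Lumer–Phillips; Arendt and Batty, 1988). A dissipative, boundedly invertible operator $\mathcal A$ on a Hilbert space generates a contraction semigroup. If $\mathcal A^{-1}$ is compact, the semigroup is asymptotically stable if and only if $\mathcal A$ has no imaginary eigenvalue.

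## 3. SYSTEM REPRESENTATION

### 3.1 Systems on the Triangle

Let $q,p:\Omega\to\mathbb R^n$ be the displacements and momenta, and let $q_\xi=(\partial_1q,\partial_2q)\in\mathbb R^{2n}$. The Hamiltonian density

$$\mathcal H=\frac12p^{\mathrm T}M^{-1}p+\frac12\begin{bmatrix}q\\ q_\xi\end{bmatrix}^{\mathrm T}S\begin{bmatrix}q\\ q_\xi\end{bmatrix},\qquad S=\begin{bmatrix}A&B\\B^{\mathrm T}&C\end{bmatrix},$$

and the damping matrix $R$ give the equations

$$\dot q=M^{-1}p,\qquad \dot p=\operatorname{div}(B^{\mathrm T}q+Cq_\xi)-Bq_\xi-Aq-RM^{-1}p.\tag{1}$$

The boundary effort $e_\partial$ is the outer normal component of $B^{\mathrm T}q+Cq_\xi$. On each edge $\Gamma_l$ we impose

$$(I-P_l)q=0,\qquad P_l(e_\partial+T_lq+K_l\dot q)=0.\tag{2}$$

We call (1), (2) a *rational system* if all matrices are constant with rational entries. It is a *membrane system* if, in addition, $T_l=0$ and (1) consists of $n$ uncoupled equations $\rho_m\ddot q_m=\operatorname{div}(C_m\nabla q_m)$, with $\rho_m>0$ and positive definite $2\times2$ matrices $C_m$.

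Let $\mathcal Q$ be the space of $q\in W^{1,2}(\Omega;\mathbb R^n)$ satisfying the first condition in (2), and let $\mathcal X=\mathcal Q\times L^2$. The stiffness, mass and damping forms are

$$\mathfrak a(q)=\int_\Omega\begin{bmatrix}q\\ q_\xi\end{bmatrix}^{\mathrm T}S\begin{bmatrix}q\\ q_\xi\end{bmatrix}+\sum_l\int_{\Gamma_l}q^{\mathrm T}T_lq,$$

$$\mathfrak m(q)=\int_\Omega q^{\mathrm T}Mq,\qquad \mathfrak d(q)=\int_\Omega q^{\mathrm T}Rq+\sum_l\int_{\Gamma_l}q^{\mathrm T}K_lq.$$

We understand (1), (2) as $\mathfrak m(\ddot q,v)+\mathfrak d(\dot q,v)+\mathfrak a(q,v)=0$ for all $v\in\mathcal Q$. Thus $\dot x=\mathcal Ax$ for $x=(q,p)$, where $\mathcal A(q,p)=(r,s)\in\mathcal X$ means that $r=M^{-1}p$ and

$$\langle s,v\rangle_{L^2}=-\mathfrak a(q,v)-\mathfrak d(r,v)\qquad\text{for all }v\in\mathcal Q.\tag{3}$$

Assumptions (A1)–(A8) of Leitner et al. (2026) take the following form.

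- **(H1)** The matrices $M>0$ and $S,R,T_l,K_l\ge0$ are symmetric, and the $P_l$ are orthogonal projectors.
- **(H2)** $C>0$.
- **(H3)** If $q\in\mathcal Q$ and $\mathfrak a(q)=0$, then $q=0$.

Together, (H1) and (H2) imply the Korn-type inequality

- **(H2′)** $\|q\|_{W^{1,2}}^2\le\gamma(\mathfrak a(q)+\|q\|^2)$ on $\mathcal Q$, for some $\gamma$.

An *undamped mode* is a nonzero $q\in\mathcal Q$ with $\mathfrak d(q)=0$ and $\mathfrak a(q,\cdot)=\lambda\,\mathfrak m(q,\cdot)$ on $\mathcal Q$ for some $\lambda\ge0$. It gives the periodic solution $q\cos(\sqrt\lambda\,t)$.

**Lemma 5.** Under (H1) and (H2′), $\mathcal A$ generates a $C_0$-semigroup on $\mathcal X$. Suppose that (H3) holds as well. Then $\|x\|_{\mathcal H}^2=\frac12\mathfrak a(q)+\frac12\mathfrak m(M^{-1}p)$ defines an equivalent norm, the semigroup is contractive in this norm, and $\mathcal A^{-1}$ is compact. The semigroup is then asymptotically stable if and only if there is no undamped mode.

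*Proof.* Assume (H3) first. Theorem 3 gives the norm equivalence, and (3) gives $\langle\mathcal Ax,x\rangle_{\mathcal H}=-\frac12\mathfrak d(M^{-1}p)\le0$. As in Leitner et al. (2026), the Lax–Milgram lemma solves (3) for $q$, so $\mathcal A^{-1}$ exists. It is compact because the embedding $\mathcal Q\to L^2(\Omega)$ and the trace $\mathcal Q\to L^2(\partial\Omega)$ are compact. Hence Theorem 4 applies.

An eigenvector for $\mathrm i\omega$, where necessarily $\omega\neq0$, satisfies $\mathfrak a(q,v)+\mathrm i\omega\,\mathfrak d(q,v)=\omega^2\mathfrak m(q,v)$. Choosing $v=\bar q$ gives $\mathfrak d(q,\bar q)=0$, so the real or the imaginary part of $q$ is an undamped mode. Conversely, an undamped mode excludes asymptotic stability.

Without (H3), apply this argument to $\mathfrak a+\mathfrak m$, which changes $\mathcal A$ by a bounded operator. ∎

### 3.2 Networks of Membranes

A *network* consists of finitely many rectangles with rational side lengths, called cells, each carrying finitely many fields. The sides of the cells are divided into segments of rational length, and each segment is parametrized affinely by $\theta\in[0,1]$. Let $U(\theta)$ be the vector of the traces of all fields on all segments.

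The admissible displacements are of class $W^{1,2}$ on each cell and satisfy $WU(\theta)=0$ almost everywhere. The three forms are given by constant matrices $S,M,R$ on each cell, and the damping form may contain an additional term $\int_0^1|W'U(\theta)|^2\,\mathrm d\theta$. All these matrices, including $W$ and $W'$, are rational.

**Lemma 6.** From a network one can compute a rational system with $T_l=0$ that has the same displacement space and the same three forms, up to a piecewise affine change of variables. Definiteness, semidefiniteness and vanishing of $S,A,B,C,M,R$ are preserved, and so is the absence of in-domain coupling. The $P_l$ are orthogonal projectors and $K_l\ge0$, with $K_l=0$ if $W'=0$.

*Proof.* Join the centre of each cell to the endpoints and midpoints of its segments. Each resulting triangle has one midpoint, one endpoint and one centre as its vertices. Map it affinely onto $\Omega$, sending these to $(0,0)$, $(1,0)$ and $(0,1)$. Let $q$ collect the transported fields of all triangles. The maps are rational, so the in-domain densities become constant rational densities with the stated properties.

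A function of class $W^{1,2}$ on each triangle of a cell is of that class on the cell exactly when its traces agree on common edges. Two adjacent triangles map their common edge in the same way onto $\Gamma_2$ or $\Gamma_3$. These conditions therefore equate certain components of $q$ on $\Gamma_2$ and $\Gamma_3$.

On $\Gamma_1$, the vector $q(\xi_1,0)$ is a reordering of $\big(U(\frac{1+\xi_1}2),U(\frac{1-\xi_1}2)\big)$. So on each edge the constraints say that $q$ lies in a fixed rational subspace. Let $P_l$ be the orthogonal projector onto it, which is rational. Finally, take $K_2=K_3=0$ and, in the same ordering, $K_1=\frac12\operatorname{diag}(W'^{\mathrm T}W',W'^{\mathrm T}W')$. ∎

### 3.3 The Network of a Reversible Machine

Fix a reversible machine. Let $\beta_1=9,\ \beta_2=25,\dots,\beta_k$ be the squares of the first $k$ odd primes. Every odd integer has a unique representation

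$$\nu=r\,\beta_1^{c_1}\cdots\beta_k^{c_k}$$

in which no $\beta_i$ divides $r$. We call $r$ the *core* of $\nu$; it may be negative.

A *site* is a pair $s=(j,\nu)$ of a label and an odd integer. It represents the configuration $(j,c_1,\dots,c_k)$. We write $s\to s'$ if $s'$ has the same core and represents the successor configuration. By reversibility, the sites split into disjoint *chains*, each a finite or infinite path or a cycle.

Every site will carry a function on $[0,1]$. A *free end* is a pair $(s,1)$ where $s$ has no successor, or a pair $(s,0)$ where $s$ has no predecessor. The sites $(j_0,r\beta_1^a)$, with $r$ a core and $a\in\mathbb N$, are the *input sites*. All free ends are called *damped*, except the ends $(s,0)$ of input sites.

For each label $j$, take a complex field $u_j\in W^{1,2}((0,1)^2)$ in the coordinates $(y,z)$, with $u_j(1,z)=-u_j(0,z)$. Extend it antiperiodically in $y$ and expand it as

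$$u_j(y,z)=\sum_{\nu\text{ odd}}u_{(j,\nu)}(z)\,e^{\mathrm i\pi\nu y}.$$

For $u=(u_j)_{j\in J}$, Parseval's identity gives

$$\|\nabla u\|^2=\sum_sE_s\ge\pi^2\|u\|^2,\qquad E_s=\int_0^1\big(|u_s'|^2+\pi^2\nu^2|u_s|^2\big)\,\mathrm dz.\tag{4}$$

Conversely, every family $(u_s)$ with $\sum E_s<\infty$ defines such a $u$. From $|u_s(z)|^2\le\|u_s\|^2+2\|u_s\|\|u_s'\|$ we also obtain

$$|\nu|\,|u_s(z)|^2\le E_s\qquad(0\le z\le1).\tag{5}$$

Let $\mathcal V$ be the space of those $u$ that satisfy

$$\sqrt{|\nu|}\;u_s(1)=\sqrt{|\nu'|}\;u_{s'}(0)\qquad\text{whenever }s=(j,\nu)\to s'=(j',\nu').\tag{6}$$

Let $\mathcal V_0\subset\mathcal V$ be the subspace on which $u_s(z)=0$ at every free end $(s,z)$. Put $\mathfrak d_0(u)=\sum|u_s(z)|^2$, summed over the damped ends. These definitions involve infinitely many Fourier modes, but they reduce to finitely many constant relations.

**Lemma 7.** The spaces $\mathcal V$ and $\mathcal V_0$ are displacement spaces of networks, and $\mathfrak d_0(u)=\int_0^1|W'U(\theta)|^2\,\mathrm d\theta$. The matrices can be computed from the machine.

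*Proof.* On antiperiodic functions, the projector onto the modes with $\beta_i\mid\nu$ is the finite average

$$\Pi_i\varphi(y)=\frac1{\beta_i}\sum_{m=0}^{\beta_i-1}\varphi\Big(y+\frac{2m}{\beta_i}\Big).$$

Comparing Fourier coefficients shows that (6) is equivalent to one identity for each instruction:

$$\begin{aligned}
j\xrightarrow{c_i+}j'&:& \sqrt{\beta_i}\,\Pi_iu_{j'}(y,0)&=u_j(\beta_iy,1),\\
j\xrightarrow{c_i-}j'&:& u_{j'}(\beta_iy,0)&=\sqrt{\beta_i}\,\Pi_iu_j(y,1),\\
j\xrightarrow{c_i>0}j'&:& \Pi_iu_{j'}(y,0)&=\Pi_iu_j(y,1),\\
j\xrightarrow{c_i=0}j'&:& (I-\Pi_i)u_{j'}(y,0)&=(I-\Pi_i)u_j(y,1).
\end{aligned}\tag{7}$$

Here $\sqrt{\beta_i}$ is an integer.

Put $N=\beta_1\cdots\beta_k$ and cut every square into $N$ cells of width $1/N$ and height $1$. Each side of a cell is one segment, with two exceptions. For an increment of $c_i$, divide the lower side of the square $j'$ into $\beta_iN$ equal segments. For a decrement, do the same with the upper side of the square $j$. By reversibility and the restriction on outgoing instructions, the two sides involved in an increment or decrement occur in no other instruction.

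Parametrize all segments in the direction of increasing $y$ or $z$. Translations by multiples of $1/N$ map segments to segments, and $y\mapsto\beta_iy$ maps the fine segments to the coarse ones. Both preserve $\theta$, and reduction modulo $1$ only introduces signs. Thus (7) has the form $WU(\theta)=0$. So do antiperiodicity and continuity between neighbouring cells.

Finally, for fixed $j$ and $z\in\{0,1\}$, whether $((j,\nu),z)$ is a free or a damped end depends only on which $\beta_i$ divide $\nu$. The projectors onto these sets of modes are therefore integer polynomials in the $\Pi_i$. Hence they are rational combinations of translations by multiples of $1/N$. This gives the conditions for $\mathcal V_0$ and, by Parseval's identity, the form $\mathfrak d_0$. ∎

By Lemmas 6 and 7, the data

$$\mathcal Q\cong\mathcal V,\qquad\mathfrak a(u)=\|\nabla u\|^2,\qquad\mathfrak m(u)=\|u\|^2,\qquad\mathfrak d=\mathfrak d_0\tag{8}$$

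define a membrane system. It satisfies (H1) and (H2), and (H3) follows from (4).

**Lemma 8.** The system (8) has an undamped mode if and only if some chain has no damped end.

*Proof.* Suppose that $u\in\mathcal V$ and $\mathfrak a(u,\cdot)=\mathfrak m(F,\cdot)$ with $F\in L^2$. Test with functions supported inside one site, near one junction, or near one free end. This gives $-u_s''+\pi^2\nu^2u_s=F_s$ and

$$\frac{u_s'(1)}{\sqrt{|\nu|}}=\frac{u_{s'}'(0)}{\sqrt{|\nu'|}}\quad\text{if }s\to s',\qquad u_s'(z)=0\quad\text{at free ends}.\tag{9}$$

For an undamped mode we have $F=\lambda u$, and both $u_s$ and $u_s'$ vanish at every damped end. Uniqueness for the ordinary differential equation gives $u_s=0$ at that site. By (6) and (9), zero Cauchy data then pass from site to site along the whole chain. If every chain has a damped end, it follows that $u=0$.

Now take a chain without a damped end. Deleting all components outside it is a projector on $\mathcal V$ that is symmetric for both $\mathfrak a$ and $\mathfrak m$. Its range is closed and nonzero. By Rellich's theorem, $\mathfrak a(u)/\mathfrak m(u)$ attains a minimum $\lambda$ on this range. A minimizer satisfies $\mathfrak a(u,v)=\lambda\,\mathfrak m(u,v)$ for $v$ in the range, and both sides vanish for $v$ in the kernel. Since $\mathfrak d_0(u)=0$, it is an undamped mode. ∎

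## 4. MAIN THEOREMS

### 4.1 Asymptotic Stability

**Theorem 9.** Asymptotic stability is $\Pi^0_2$-complete for rational systems satisfying (H1)–(H3), and already for membrane systems. The reductions are (i) and (ii) below, and (iii) concerns decay rates.

(i) From a counter machine one can compute a membrane system satisfying (H1)–(H3) that is asymptotically stable if the machine is total, and has a nonzero periodic solution otherwise.

(ii) From a rational system satisfying (H1)–(H3) one can compute a counter machine that is total if and only if the system is asymptotically stable.

(iii) Let $\varrho(t)$, $t\in\mathbb N$, be a computable sequence of positive rationals tending to zero. Then there are an asymptotically stable membrane system satisfying (H1)–(H3) and a state $x_0\in\mathcal D(\mathcal A)$ with

$$\limsup_{t\to\infty}\frac{\|e^{t\mathcal A}x_0\|_{\mathcal H}}{\varrho(t)}=\infty.$$

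*Proof.* (i) Make the machine reversible by Lemma 2, and add a new counter $c_k$ as a clock. To do so, split each label $j$ into $j^-\xrightarrow{c_k+}j^+$, let the old instructions enter $j^-$ and leave $j^+$, and start at $j_0^+$. The new machine is reversible and halts on the same inputs. Consider its system (8).

Backwards along a chain, the clock decreases at every second step. So every chain has a first site. An input site is always a first site, because its clock is zero. A chain therefore lacks a damped end exactly when it starts at an input site and is infinite. Such a chain exists exactly when the machine is not total. Lemmas 5 and 8 give (i).

Part (ii) is proved in Appendix B.

(iii) Let $t_a$ be the least integer $t\ge a$ with $\varrho(t)\le10^{-a}$. Take a total machine that needs more than $t_a$ steps on the input $a$, for instance by computing $t_a+1$ in an initially empty counter. The system from (i) is asymptotically stable.

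Let $s_0\to\dots\to s_\tau$, with $\tau>t_a$, be the chain starting at the input site with $\nu=9^a$. Fix a nonzero $\chi\in C_c^\infty(0,1)$. Let $x_a$ be the state with zero momentum, $u_{s_0}=\chi$, and all other components zero. Then $x_a\in\mathcal D(\mathcal A)$ and $\|\mathcal Ax_a\|_{\mathcal H}\le\gamma9^a\|x_a\|_{\mathcal H}$, with $\gamma$ independent of $a$.

First evolve $x_a$ without damping. The solution stays on the chain and satisfies $\ddot u_s=u_s''-\pi^2\nu^2u_s$. Place the intervals of the sites end to end to form $[0,\tau+1]$. By (6) and (9), the energy flux $\operatorname{Re}(\overline{\dot u_s}\,u_s')$ is continuous at the junctions and vanishes at both ends. The energy in $[1+t,\tau+1]$ is therefore nonincreasing in $t$, and it is initially zero.

So for $t\le t_a$ the solution vanishes near the only damped end of its chain. It thus solves the damped equation on $[0,t_a]$, and $\|e^{t_a\mathcal A}x_a\|_{\mathcal H}=\|x_a\|_{\mathcal H}$. In the operator norm this gives

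$$\frac{\|e^{t_a\mathcal A}\mathcal A^{-1}\|_{\mathcal H}}{\varrho(t_a)}\ge\frac1\gamma\Big(\frac{10}9\Big)^a.$$

The uniform boundedness principle yields $x_0$. ∎

**Remark 1.** By (i) and Theorem 1, no algorithm accepts exactly the asymptotically stable membrane systems, even if it may run forever on the others. Hence every sufficient condition with finite, mechanically checkable certificates misses some stable system. This includes rank tests and effective hierarchies of matrix inequalities of unbounded size. The same is true of tests for the failure of asymptotic stability.

### 4.2 The Kernel Condition and Exponential Stability

**Theorem 10.** From a counter machine one can compute two rational systems with $T_l=K_l=0$ that have the following properties.

(i) The first has $R=0$ and satisfies (H1) and (H2′). If the machine halts on the input $0$, then (H3) holds, the energy norm is equivalent to the norm of $\mathcal X$, and the semigroup is bounded. Otherwise all three statements fail.

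(ii) The second satisfies (H1)–(H3). If the machine halts on the input $0$, it is exponentially stable. Otherwise it has a nonzero $2\pi$-periodic solution.

*Proof.* We construct a nonnegative form whose kernel is trivial exactly when the machine halts, and derive both systems from it.

*Step 1: the form.* Apply Lemma 2. Then add two new labels and the instructions

$$j_1\xrightarrow{c_2-}j_2,\qquad j_2\xrightarrow{c_2>0}j_1,\qquad j_2\xrightarrow{c_2=0}j_0.$$

The machine remains reversible, and its runs from $j_0$ are unchanged. Backwards from an input site, however, $c_2$ now grows without bound. So the chain through an input site is a path that is infinite in the backward direction.

Let $D=\partial_z-\mathrm i\partial_y$ be the Cauchy–Riemann operator. It acts on the modes by $u_s\mapsto u_s'+\pi\nu u_s$, and

$$\int_0^1|u_s'+\pi\nu u_s|^2\,\mathrm dz=E_s+\pi\nu\big(|u_s(1)|^2-|u_s(0)|^2\big).\tag{10}$$

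Sum (10) over all sites, for $u\in\mathcal V_0$. The boundary terms are absolutely summable by (5). They vanish at free ends, and they cancel at junctions by (6), since $\nu$ and $\nu'$ have the same sign. Hence

$$\|Du\|^2=\|\nabla u\|^2\qquad\text{on }\mathcal V_0.\tag{11}$$

This identity is the reason for the weights in (6).

Next, let $\mathbf 1$ be the antiperiodic extension of the constant $1$ on $(0,1)$, and put

$$f=2^{-k-1}(I-\Pi_1)\cdots(I-\Pi_k)\mathbf 1.$$

The function $f(y)$ is constant and rational on each cell, and $|f|\le\frac12$. Its Fourier coefficients are $f_r=2^{-k}/(\mathrm i\pi r)$ at the cores $r$, and zero elsewhere.

Add one more complex field $g$ on the square $j_0$, with no boundary constraint. On $\mathcal W=\mathcal V_0\times W^{1,2}((0,1)^2)$ define, for $w=(u,g)$,

$$\mathfrak b(w)=\|Du_{j_0}-fg\|^2+\sum_{j\ne j_0}\|Du_j\|^2+\|\nabla g\|^2.\tag{12}$$

From (11) and $\|Du_{j_0}-fg\|^2\ge\frac12\|Du_{j_0}\|^2-\|fg\|^2$ we obtain

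$$\mathfrak b(w)\ge\tfrac12\|\nabla w\|^2-\tfrac14\|w\|^2.\tag{13}$$

*Step 2: the kernel.* The equation $\mathfrak b(w)=0$ says that $g$ is constant and

$$u_s'+\pi\nu u_s=\begin{cases}gf_r&\text{if }s=(j_0,r)\text{ with }r\text{ a core},\\0&\text{otherwise.}\end{cases}\tag{14}$$

Different cores belong to different chains. For a core $r>0$, number the chain through $s_0=(j_0,r)$ as $s_m=(j_m,\nu_m)$, and put $\alpha_m=\sqrt{\nu_m}\,u_{s_m}(1)$. Then (6) and (14) give

$$\alpha_m=e^{-\pi\nu_m}\alpha_{m-1}\quad(m\ne0),\qquad\alpha_0=e^{-\pi r}\alpha_{-1}+gf_r\frac{1-e^{-\pi r}}{\pi\sqrt r}.\tag{15}$$

Suppose that the machine halts after $\tau$ steps and that $\mathfrak b(w)=0$. Take $r=1$. The $\alpha_m$ are bounded by (5), and $|\alpha_{-1}|\le e^{-\pi m}|\alpha_{-1-m}|$ for all $m\ge0$. Thus $\alpha_{-1}=0$. At the free end we have $\alpha_\tau=0$, which gives $\alpha_0=0$. Since $f_1\neq0$, (15) forces $g=0$. Then $Du=0$, and (11) and (4) give $u=0$.

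Suppose instead that the machine does not halt. We construct a solution of (14) with $g=1$. For a core $r>0$, put $u_{s_m}=0$ for $m<0$, and

$$u_{s_0}(z)=f_r\frac{1-e^{-\pi rz}}{\pi r},\qquad u_{s_m}(z)=\frac{\alpha_{m-1}}{\sqrt{\nu_m}}e^{-\pi\nu_mz}\quad(m\ge1).$$

These functions satisfy (6) and (14), and the chain has no free end. We have $E_{s_0}\le2|f_r|^2$ and $\pi|\alpha_0|^2\le|f_r|^2$. For $m\ge1$, (10) gives $E_{s_m}=\pi(|\alpha_{m-1}|^2-|\alpha_m|^2)$. The sum telescopes, so

$$\sum_mE_{s_m}\le3|f_r|^2.$$

For a core $r<0$, the substitution $z\mapsto1-z$, $m\mapsto-m$ produces the same equations with frequencies $|\nu_m|$ and source $-f_r$. Since the chain is infinite in both directions, we obtain a solution with the same bound. Set $u=0$ on all other chains. As $\sum|f_r|^2<\infty$, this defines $u\in\mathcal V_0$ with $\mathfrak b(u,1)=0$.

Thus $\mathfrak b$ has a trivial kernel if and only if the machine halts on the input $0$.

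*Step 3: proof of (i).* Apply Lemmas 6 and 7 to $\mathcal W$ with $\mathfrak a=\mathfrak b$, $\mathfrak m(w)=\|w\|^2$ and $\mathfrak d=0$. The density in (12) is a sum of squares, so (H1) holds, and (13) gives (H2′). If the machine halts, Step 2 and Lemma 5 give all three statements. Otherwise there is a $w\ne0$ with $\mathfrak b(w)=0$. Then the energy is not a norm, and $t\mapsto tw$ is an unbounded solution.

*Step 4: the second system.* By (11), $\mathfrak b(w)$ is also the integral of a different density $h(w)$. It equals $|\nabla u_j|^2$ on the squares $j\neq j_0$, and on the square $j_0$ it is

$$h(w)=|\nabla u_{j_0}|^2+|\nabla g|^2-2\operatorname{Re}\big(\overline{fg}\,Du_{j_0}\big)+|fg|^2.$$

The part of $h$ that is quadratic in the derivatives is positive definite. Since $|Du_{j_0}|^2\le2|\nabla u_{j_0}|^2$, we also have $h(w)\ge-\frac14|w|^2$ pointwise.

Take two copies $w_1,w_2\in\mathcal W$ with unit mass, with the stiffness density $h(w_1)+2h(w_2)+|w_1|^2+|w_2|^2$, and with friction between them:

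$$\mathfrak a=\mathfrak b(w_1)+2\mathfrak b(w_2)+\|w_1\|^2+\|w_2\|^2,\qquad\mathfrak d=\|w_1-w_2\|^2.$$

The stiffness density is at least $\frac12(|w_1|^2+|w_2|^2)$. So Lemma 6 gives a rational system satisfying (H1)–(H3). If the machine does not halt, choose $w\ne0$ with $\mathfrak b(w)=0$. Then $w_1=w_2=w\cos t$ is a solution.

*Step 5: exponential decay.* Let the machine halt. By (13), Rellich's theorem and Step 2, the form $\mathfrak b$ has an $L^2$-orthonormal basis of eigenfunctions, with eigenvalues $\mu\ge\mu_0>0$. The coefficients $\phi_1,\phi_2$ of $w_1,w_2$ along one eigenfunction satisfy

$$\ddot\phi_1+\omega_1^2\phi_1=\dot\phi_2-\dot\phi_1,\qquad\ddot\phi_2+\omega_2^2\phi_2=\dot\phi_1-\dot\phi_2,$$

where $\omega_1=\sqrt{1+\mu}$ and $\omega_2=\sqrt{1+2\mu}$. We prove decay uniformly in $\mu$ by comparison with the undamped motion, following Haraux (1989).

For $X=(\omega_1\phi_1,\omega_2\phi_2,\dot\phi_1,\dot\phi_2)^{\mathrm T}$ and $v=(0,0,1,-1)^{\mathrm T}$, the equations read $\dot X=(G-vv^{\mathrm T})X$ with $G$ skew-symmetric. The eigenvalues of $G$ are $\pm\mathrm i\omega_1$ and $\pm\mathrm i\omega_2$. Since $\omega_2-\omega_1$ increases with $\mu$, their mutual distances are at least

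$$\delta=\min\big\{2,\ \sqrt{1+2\mu_0}-\sqrt{1+\mu_0}\big\}>0.$$

Let $Y(t)=e^{tG}X(0)$ and $t_*=1+6/\delta$. Every unit eigenvector $e$ of $G$ has $|v^{\mathrm T}e|^2=\frac12$. So $v^{\mathrm T}Y$ is a sum of four exponentials whose coefficients have squared moduli adding up to $\frac12|X(0)|^2$. Two distinct exponentials have an inner product of modulus at most $2/\delta$ in $L^2(0,t_*)$. Hence

$$\int_0^{t_*}|v^{\mathrm T}Y|^2\,\mathrm dt\ge\Big(t_*-\frac6\delta\Big)\frac{|X(0)|^2}2=\frac{|X(0)|^2}2.$$

The formula $Y(t)=X(t)+\int_0^te^{(t-t')G}vv^{\mathrm T}X(t')\,\mathrm dt'$ gives $\|v^{\mathrm T}Y\|\le(1+2t_*)\|v^{\mathrm T}X\|$ in $L^2(0,t_*)$. Therefore

$$|X(t_*)|^2=|X(0)|^2-2\int_0^{t_*}|v^{\mathrm T}X|^2\,\mathrm dt\le\big(1-(1+2t_*)^{-2}\big)|X(0)|^2.$$

The total energy is the sum of $\frac12|X|^2$ over all eigenfunctions, and $t_*$ does not depend on $\mu$. Thus $\|e^{t_*\mathcal A}\|_{\mathcal H}<1$, and the semigroup is exponentially stable. ∎

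**Remark 2.** On an interval with constant coefficients, (H2′) forces $C>0$. A displacement of zero energy then solves $q_\xi=-C^{-1}B^{\mathrm T}q$, so (H3) is a finite rank condition. Theorem 10(i) shows that this has no algorithmic counterpart in the plane, although the Peetre–Tartar argument itself carries over.

**Remark 3.** On the triangle $\pi\Omega$, the number of fields in Theorem 10 can be kept fixed. Stretch the squares by $\pi$, so that the modes become $e^{\mathrm i\nu y}$, and take $g$ antiperiodic. Replace $f$ by $\frac12$, and replace $|\nabla g|^2$ by $|\partial_yg-\mathrm i9^ag|^2+|\partial_zg|^2$. In the kernel, $g$ is then a multiple of $e^{\mathrm i9^ay}$, so $(j_0,9^a)$ is the only site with a source. The same proof now tests halting on the input $a$. A universal machine thus gives an undecidable family of constant rational matrices in which only $A$ and $B$ depend on $a$.

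## 5. EXAMPLE

Consider the machine with one label, one counter and the single instruction $j_0\xrightarrow{c_1-}j_0$. Its network is one antiperiodic membrane, $\ddot u=\Delta u$ on the unit square. By (7), the two horizontal sides are linked by

$$u(9y,0)=\frac13\sum_{m=0}^{8}u\Big(y+\frac{2m}9,1\Big),$$

and the dissipated power is $\int_0^1|(I-\Pi_1)\dot u(y,1)|^2\,\mathrm dy$.

There are nine cells, each with one lower, nine upper and two vertical segments. Real and imaginary parts decouple, so we may take $u$ real. Lemma 6 then gives $9\cdot24=216$ scalar wave equations on $\Omega$.

The dampers do not see any frequency divisible by $9$. Nevertheless, every chain has the form $\cdots\to81r\to9r\to r$ and finishes at a damped end. By Lemmas 5 and 8, the system is asymptotically stable. If the instruction is replaced by $j_0\xrightarrow{c_1>0}j_0$, the machine runs forever on every positive input. Correspondingly, $\cos(9\pi y)\cos(9\pi t)$ is an undamped solution.

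Longer programs are treated in the same way. One program iterates the Collatz map from $a+1$ until it reaches $1$, and another searches for twin primes larger than $a$. Theorem 9(i) turns them into two membrane systems whose asymptotic stability is equivalent to the Collatz conjecture and to the twin prime conjecture, respectively.

## 6. CONCLUSIONS

The generation theorem of the variational framework extends to the plane, but it cannot be supplemented by a complete verifiable test for asymptotic or exponential stability. The obstruction is present for constant rational matrices on a triangle. Effective criteria must therefore either leave some cases open or restrict the system class.

Our constructions use many fields, and they use triangular pieces to join boundary segments of different lengths. They make no statement about a single plate, or about constant coefficients on a rectangle or a smooth domain. The result on exponential stability uses in-domain damping, and we do not know whether it persists for boundary damping alone.

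## Appendix A. PROOF OF LEMMA 2

Add two counters $h$ and $w$, and a new initial label that leads to the old one by the test $w=0$. As long as some original label $j$ is entered by two or more instructions, redirect two of them to new labels $e_0,e_1$. Then add, for $\epsilon=0,1$,

$$e_\epsilon\xrightarrow{w=0}a_\epsilon\xrightarrow{h>0}\bullet\xrightarrow{h-}\bullet\xrightarrow{w+}\bullet\xrightarrow{w>0}a_\epsilon\xrightarrow{h=0}b_\epsilon,$$

together with

$$b_0\xrightarrow{w>0}\bullet\xrightarrow{w-}\bullet\xrightarrow{h+}\bullet\xrightarrow{h>0}b_1\xrightarrow{h+}\bullet\xrightarrow{h>0}b_0\xrightarrow{w=0}j.$$

Here $a_\epsilon$, $b_\epsilon$ and all dots are new labels.

When entered at $e_\epsilon$ with $w=0$, this routine replaces $h$ by $2h+\epsilon$ and reaches $j$ with $w=0$. It does not touch the original counters. Whenever two instructions enter or leave a new label, they are opposite tests of one counter. The number of instructions entering $j$ has dropped by one, so finitely many repetitions give the required machine. ∎

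## Appendix B. PROOF OF THEOREM 9(ii)

*A dense set of test functions.* Let $\mathcal Q_0$ consist of the elements of $\mathcal Q$ that are piecewise affine on a uniform triangulation of $\Omega$ and have rational nodal values. This set can be enumerated. We show that it is dense in $\mathcal Q$.

The truncations $v\min\{1,\Lambda/|v|\}$ belong to $\mathcal Q$ and tend to $v$ as $\Lambda\to\infty$, so we may assume that $v$ is bounded. Logarithmic cutoffs then allow us to assume that $v$ vanishes near the corners. By a partition of unity, we may assume that its support meets at most one edge $\Gamma_l$.

Now $(I-P_l)v\in W_0^{1,2}$, while $P_lv$ can be reflected across $\Gamma_l$ and mollified. Hence the smooth elements of $\mathcal Q$ are dense. Their nodal interpolants remain in $\mathcal Q$. The constraints on the nodal values are rational linear equations, so these values can be approximated by rational ones.

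*Undamped modes as an orthogonal complement.* Let

$$\mathcal Z=L^2(\Omega;\mathbb R^n)\times L^2(\Omega;\mathbb R^{2n})\times L^2(\partial\Omega;\mathbb R^n).$$

A triple $(q,\sigma,\eta)\in\mathcal Z$ consists of a function in $W^{1,2}$, its gradient and its trace if and only if

$$\int_\Omega\big(q^{\mathrm T}\partial_m\psi+\sigma_m^{\mathrm T}\psi\big)=\int_{\partial\Omega}\eta^{\mathrm T}\psi\,\mathsf n_m\qquad(m=1,2)$$

for all rational polynomial fields $\psi$, where $\mathsf n$ is the outer normal. The conditions $Rq=0$, and $(I-P_l)\eta=K_l\eta=0$ on $\Gamma_l$, can likewise be tested against polynomials. The equation $\mathfrak a(q,v)=\lambda\,\mathfrak m(q,v)$ can be tested against $v\in\mathcal Q_0$.

Each of these tests is an orthogonality relation in $\mathcal Z$. We thus obtain a computable sequence $Z_i(\lambda)=Z_i^0+\lambda Z_i^1$ of piecewise polynomial elements of $\mathcal Z$. The nonzero vectors orthogonal to all of them correspond exactly to the undamped modes for $\lambda$.

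*The algorithm.* Fix a computable dense sequence $\zeta_1,\zeta_2,\dots$ of rational piecewise polynomial elements of $\mathcal Z$. On the input $a$, search for an $L$ such that

$$\forall\lambda\in[0,a]\ \ \forall m\le a\ \ \exists\kappa\in\mathbb R^L:\qquad\Big\|\zeta_m-\sum_{i=1}^L\kappa_iZ_i(\lambda)\Big\|_{\mathcal Z}^2<1.\tag{B.1}$$

All inner products involved are explicit numbers in $\mathbb Q(\sqrt2)$. For given $a$ and $L$, statement (B.1) is therefore a first-order sentence about the real field, and so is decidable (Tarski, 1951).

Suppose that there is no undamped mode. For each $\lambda\in[0,a]$, the $Z_i(\lambda)$ then span a dense subspace. So some $L$ and some coefficients satisfy the finitely many strict inequalities at $\lambda$, and hence near $\lambda$. By compactness, one $L$ works on all of $[0,a]$, and the search terminates.

Conversely, let $Z\in\mathcal Z$ be a unit vector corresponding to an undamped mode for $\lambda$. Choose $m$ with $\langle\zeta_m,Z\rangle_{\mathcal Z}>1$. Then (B.1) fails for every $L$ as soon as $a\ge\max\{m,\lambda\}$.

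By Lemma 5, the search terminates on every input exactly when the system is asymptotically stable. Theorem 1 turns it into a counter machine. ∎
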